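# The integrality gap for minimum $(p,r)$-metrics and semiframes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a connected graph on a subset $T$ of the nodes of a weighted graph $G$. In the minimum 0-extension problem, the nodes of $G$ are mapped to $T$ so as to minimize the weighted sum of the $\Gamma$-distances between the ends of edges. The fractional relaxation is exact for $\Gamma=K_{2,r}$. We determine how much is lost when $K_{2,r}$ is replaced by more general bipartite graphs.

For $K_{p,r}$ with $p,r\ge3$, the integrality gap is exactly $1+\frac{(p-2)(r-2)}{2(pr-p-r)}$. Its limit $3/2$ is the exact supremum over all *semiframes*, the bipartite graphs with no isometric circuit longer than four and no induced $K_{3,3}$ minus an edge. The previous upper bound for semiframes was 2.

Karzanov and Manoussakis conjectured that there is no gap for semiframes without $K_{3,3}$. We bound the gap of these graphs by $4/3$, and show that for those of radius two its supremum is exactly $(9-\sqrt{17})/4\approx1.219$. Under the Unique Games Conjecture, this is also the approximation threshold for the radius-two class. If only long isometric circuits are forbidden, the supremum in radius two is exactly 2.

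*Key words:* metric, 0-extension, graph partition, integrality gap, hereditary modular graph.

## 1. Introduction

Let $G=(V,E)$ be a graph with nonnegative edge weights $c$, and let $\Gamma$ be a connected graph on a set $T\subseteq V$ of *terminals*, with distance function $d$. A *labeling* is a map $x:V\to T$ that fixes each terminal. The *minimum 0-extension problem* is:

(1.1) Find a labeling $x$ of minimum cost $\sum_{uv\in E}c(uv)\,d(x(u),x(v))$.

For $\Gamma=K_{p,r}$ this is the *minimum $(p,r)$-metric problem*. The *fractional relaxation* of (1.1) is:

(1.2) Minimize $c\cdot m$ over the semimetrics $m$ on $V$ that agree with $d$ on $T$.

Denote the two minima by $\tau$ and $\tau^*$. Call $\ell:E\to\mathbb R_+$ *feasible* if every path between terminals $s,t$ has $\ell$-length at least $d(s,t)$. Then $\tau^*$ is also the minimum of $c\cdot\ell$ over feasible $\ell$, and it equals the maximum $d$-weighted value of a multiflow [8, Section 1].

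The *integrality gap* $\gamma(\Gamma)$ is the supremum of $\tau/\tau^*$ over all $G,c$ with $\tau^*>0$. By continuity and scaling, real and integer weights give the same supremum.

Karzanov and Manoussakis [8] start from the equality $\gamma(K_{2,r})=1$, prove integrality of the dual multiflow problem for inner Eulerian weights, and ask which other graphs have gap 1. Their obstructions lead to three nested classes.

- A connected bipartite graph is *hereditary modular* if it has no isometric circuit of length six or more.
- A *semiframe* is a hereditary modular graph with no induced $K_{3,3}^-$, the graph $K_{3,3}$ with one edge deleted.
- $\mathcal K$ is the class of semiframes with no $K_{3,3}$.

The conjecture in [8, Section 4] amounts to saying that the graphs with gap 1 are the members of $\mathcal K$ (see the Remark in Section 2). Karzanov later found that one more condition is needed. A *frame* is a hereditary modular graph whose edges can be oriented so that opposite edges of each 4-circuit point in opposite directions along that circuit.

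**Theorem A** [6]. *$\gamma(\Gamma)=1$ if and only if $\Gamma$ is a frame. For frames, (1.1) is solvable in polynomial time.*

Hirai [5] determined all graphs for which (1.1) is tractable. For general $\Gamma$, the gap is $O(\log|T|/\log\log|T|)$ [4] and is not bounded by a constant [2, 10]. For semiframes, the rounding of Chalopin, Chepoi, Hirai and Osajda [3], designed for the larger class of swm-graphs, gives $\gamma(\Gamma)\le2$. To our knowledge, this was the best general bound for semiframes.

Our first two results concern the step from $K_{2,r}$ to $K_{p,r}$.

**Theorem 1.1.** *For $p,r\ge3$,*
$$\gamma(K_{p,r})=1+\frac{(p-2)(r-2)}{2(pr-p-r)}.$$

**Theorem 1.2.** *If $\Gamma$ is a semiframe, then a labeling of cost at most $\frac32\tau^*$ exists and can be found in polynomial time, even when $\Gamma$ is part of the input. No constant smaller than $3/2$ bounds the gap of all semiframes.*

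A semiframe can be assembled from arbitrarily many overlapping complete bipartite graphs. Theorem 1.2 shows that this does not raise the supremum of the gap.

Next we measure by how much the conjecture of [8] fails. Put $\gamma_0=(9-\sqrt{17})/4=1.2192\ldots$

**Theorem 1.3.** (i) *The supremum of $\gamma(\Gamma)$ over the graphs $\Gamma\in\mathcal K$ of radius at most two is $\gamma_0$.*

(ii) *Every $\Gamma\in\mathcal K$ satisfies $\gamma(\Gamma)\le4/3$.*

Under the Unique Games Conjecture, the lower bound in (i) applies to all polynomial algorithms (Corollary 6.1). Finally, Theorem 1.2 fails if $K_{3,3}^-$ is allowed.

**Theorem 1.4.** *The supremum of $\gamma(\Gamma)$ over the hereditary modular graphs of radius at most two is 2.*

Section 2 reduces upper bounds to a local rounding problem and proves Theorem 1.1. Theorem 1.2 is proved in Section 3. Section 4 constructs the examples for Theorems 1.3 and 1.4, and Section 5 proves the corresponding upper bounds. Section 6 discusses hardness and the cases that remain open.

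## 2. Subdivisions and $(p,r)$-metrics

Let $\Gamma$ be a semiframe. A *cell* is a maximal complete bipartite subgraph with at least two nodes on each side. The *subdivision* $\Gamma^*$ has one node for each node, each edge and each cell of $\Gamma$. In $\Gamma^*$, an edge $e$ of $\Gamma$ is adjacent to its two ends and to every cell containing $e$. There are no other adjacencies.

We use two known facts. The second is obtained in [7] by splitting all orbits of $\Gamma$; compare also the barycentric graphs of [3].

**Theorem B** [1]. *In a hereditary modular graph, any three nodes have a median, that is, a node lying on a shortest path between each two of them.*

**Theorem C** [7]. *If $\Gamma$ is a semiframe, then $\Gamma^*$ is a frame, and its distance function equals $2d$ on $T$.*

**Remark.** For graphs of diameter at least three, the conjecture of [8] requires medians, no isometric $K_{3,3}$, and no submetric proportional to one on a certain list. The list includes $K_{3,3}^-$ and the even circuits of length at least six, so a graph satisfying these conditions is in $\mathcal K$. Conversely, the listed metrics cannot occur, even after scaling, in a metric with gap 1 [8, Section 4]. Theorems A–C therefore show that every member of $\mathcal K$ satisfies the conditions.

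A *rounding with factor $\gamma$* is a random map $\varphi:V(\Gamma^*)\to T$ that fixes $T$ and satisfies
$$\mathbb E\,d(\varphi(\xi),\varphi(\eta))\le\gamma/2\qquad\text{for every edge }\xi\eta\text{ of }\Gamma^*.\tag{2.1}$$

**Statement 2.1.** *If a semiframe $\Gamma$ has a rounding with factor $\gamma$, then $\gamma(\Gamma)\le\gamma$.*

*Proof.* Regard $G,c$ as an instance for $\Gamma^*$, with the new terminals isolated. If $\ell$ is feasible for $\Gamma$, then $2\ell$ is feasible for $\Gamma^*$. By Theorems A and C, an optimal labeling $x^*$ for $\Gamma^*$ costs at most $2\tau^*$. Summing (2.1) along shortest paths of $\Gamma^*$ shows that $\varphi\circ x^*$ has expected cost at most $\gamma\tau^*$. •

*Proof of Theorem 1.1.* Let $A,B$ be the sides of $K_{p,r}$, with $|A|=p$. Put
$$u=1-\frac2p,\qquad w=1-\frac2r,\qquad \alpha=\frac{w}{u+w}.$$
The claimed value is $\gamma=1+\alpha u=1+(1-\alpha)w$.

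For the lower bound, take one inner node. Join it to each node of $A$ with weight $\alpha/p$ and to each node of $B$ with weight $(1-\alpha)/r$. Unit lengths are feasible, so $\tau^*\le1$. A label in $A$ costs $1+\alpha u$, and a label in $B$ costs $1+(1-\alpha)w$. Hence $\tau=\gamma$.

For the upper bound, send the only cell to a random node $z$. With probability $\alpha$ it is uniform in $A$, and otherwise it is uniform in $B$. Then $\mathbb E\,d(z,t)=\gamma$ for every $t\in T$.

The distances from $z$ to the two ends of an edge $e$ differ by one. So the nearer end has expected distance $\gamma-\frac12$ from $z$. Using an independent coin, send $e$ to that end with probability $\gamma/(2\gamma-1)$, and to $z$ otherwise. This gives $\mathbb E\,d(z,\varphi(e))=\gamma/2$. For each end $t$ of $e$, the node $\varphi(e)$ lies on a shortest path from $z$ to $t$. Hence $\mathbb E\,d(\varphi(e),t)=\gamma/2$ as well, and Statement 2.1 applies. ••

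## 3. Proof of Theorem 1.2

Sharpness follows from $\gamma(K_{p,p})=\frac32-\frac1p$. For the upper bound, choices made in overlapping cells must be coordinated. We first describe how cells meet.

**Claim 1.** (i) *A node with two neighbors in a cell belongs to that cell. Distinct cells do not share two nodes on the same side.*

(ii) *Let $u_1,u_2,u_3$ be distinct neighbors of $v$. There are no three distinct cells $F_1,F_2,F_3$ such that $F_i$ contains $v$ and both $u_j$ with $j\ne i$.*

*Proof.* (i) A node adjacent to two nodes of one side is adjacent to that whole side, since otherwise an induced $K_{3,3}^-$ appears. By maximality it belongs to the cell. Thus two nodes on one side determine the opposite side, and hence the cell.

(ii) Choose $w_i\ne v$ in $F_i$ on the side of $v$. By (i), $u_i\notin F_i$. By (i) again, $u_i$ is not adjacent to $w_i$. The nodes $u_i,w_i$ therefore form a chordless 6-circuit. In a bipartite graph such a circuit is isometric, a contradiction. •

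Fix a root $o\in T$, and call $d(o,v)$ the *level* of $v$.

**Claim 2.** (i) *Every cell has a unique node of lowest level.*

We call this node the *gate*. The nodes on the opposite side are the *middles* of the cell, and the remaining nodes are its *tops*. By (i), middles are one level above the gate and tops are two levels above it.

(ii) *A node $v$ with at least two lower neighbors is a top of exactly one cell. The middles of that cell are all the lower neighbors of $v$.*

*Proof.* By Theorem B, two nodes of equal level at distance two have a common neighbor one level lower. If both were lowest nodes of a cell, this neighbor would belong to the cell by Claim 1(i). This proves (i).

The same observation shows that any two lower neighbors of $v$ lie with $v$ in a cell. There $v$ is a top, by (i). Let $F$ be a cell with top $v$ and distinct middles $u_1,u_2$, and suppose a lower neighbor $u_3$ of $v$ is not in $F$. Take cells through $v,u_1,u_3$ and through $v,u_2,u_3$. They differ from $F$, and by Claim 1(i) they differ from each other. This contradicts Claim 1(ii). Uniqueness follows from Claim 1(i). •

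Write edges as $e=ab$ with $a$ the lower end. A cell containing $e$ is a *parent* of $e$ if $b$ is one of its tops, and a *child* of $e$ if $a$ is its gate. Each cell containing $e$ is one or the other. By Claim 2(ii), $e$ has at most one parent.

Let $\mathcal F_k$ be the set of cells whose middles have level $k$. Note that $\mathcal F_0$ is empty. A *link of level $k$* is a pair $P\in\mathcal F_k$, $C\in\mathcal F_{k+1}$ in which $P$ is the parent and $C$ is a child of some edge $ab$. This edge is unique by Claim 1(i). We call $a$ the *port* of the link at $P$, and $b$ its port at $C$. Each port is a middle of the corresponding cell.

The next claim is the main step.

**Claim 3.** *For every $k\ge0$, one can choose a middle $\kappa_k(F)$ of each $F\in\mathcal F_k\cup\mathcal F_{k+1}$ so that, in every link of level $k$, at least one of the two cells chooses its port.*

*Proof.* A *ring of level $k$* is a two-way infinite sequence
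$$\ldots,P_i,C_i,P_{i+1},C_{i+1},\ldots\qquad(P_i\in\mathcal F_k,\ C_i\in\mathcal F_{k+1})$$
in which consecutive cells are linked, and the two links at each term have different ports there. Repetitions are allowed. We show that a ring of level $k$ yields one of level $k-1$, so that no ring exists.

Let $a_i$ be the gate of $C_i$ and $g_i$ the gate of $P_i$. The ports at $P_i$ are $a_{i-1}\ne a_i$. The cell $C_i$ shares an edge $a_ib_i$ with $P_i$ and an edge $a_ib_i'$ with $P_{i+1}$, where $b_i\ne b_i'$. Claim 1(i) gives $P_i\ne P_{i+1}$. If $g_i=g_{i+1}$, then the cells $P_i,P_{i+1},C_i$ and the neighbors $g_i,b_i,b_i'$ of $a_i$ contradict Claim 1(ii).

So $g_i$ and $g_{i+1}$ are distinct lower neighbors of $a_i$. By Claim 2(ii), they are middles of a cell $Q_i\in\mathcal F_{k-1}$ with top $a_i$. This cell is linked to $P_i$ through $g_ia_i$ and to $P_{i+1}$ through $g_{i+1}a_i$. In the sequence
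$$\ldots,Q_{i-1},P_i,Q_i,P_{i+1},\ldots$$
the ports at $Q_i$ are $g_i\ne g_{i+1}$, and those at $P_i$ are $a_{i-1}\ne a_i$. It is a ring of level $k-1$.

It follows that every nonempty set of links of level $k$ has an incident cell at which all links of the set use the same port. Otherwise we could extend a link indefinitely in both directions to a ring. Let such a cell choose that port, delete its links, and repeat. Cells left without a choice take any middle. •

We now define three maps $\varphi_g,\varphi_0,\varphi_1$, each fixing $T$.

The map $\varphi_g$ sends every cell to its gate and every edge to its lower end. This is the rounding of [3].

For $j\in\{0,1\}$, call a level $k$ *active* if $k\equiv j\pmod2$. Every cell $F$ lies in $\mathcal F_k\cup\mathcal F_{k+1}$ for exactly one active $k$. Put $\varphi_j(F)=\kappa_k(F)$. For an edge $e=ab$, put
$$\varphi_j(e)=\begin{cases}
b&\text{if the level of }a\text{ is inactive},\\
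\varphi_j(P)&\text{if it is active and }e\text{ has a parent }P,\\
a&\text{if it is active and }e\text{ has no parent}.
\end{cases}$$

Suppose the level of $a$ is active and $\varphi_j(e)\ne a$. Then $\varphi_j(e)$ is another middle of $P$, so it is adjacent to $b$. By Claim 3, every child of $e$ is sent to $b$. This gives the third row of the following table of distances from the image of $e$. The other rows are immediate.

| Map | to $a$ | to $b$ | to the parent's image | to a child's image |
|---|---|---|---|---|
| $\varphi_g$ | 0 | 1 | 1 | 0 |
| $\varphi_j$, level of $a$ active, $\varphi_j(e)=a$ | 0 | 1 | 0 | 1 |
| $\varphi_j$, level of $a$ active, $\varphi_j(e)\ne a$ | 2 | 1 | 0 | 1 |
| $\varphi_j$, level of $a$ inactive | 1 | 0 | 1 | at most 2 |

Choose $\varphi_g,\varphi_0,\varphi_1$ with probabilities $\frac12,\frac14,\frac14$. The level of $a$ is active for exactly one $j$, so the expectation in each column is at most $3/4$. This is a rounding with factor $3/2$.

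By Claim 1(i), there are at most $|T|^2$ cells, and they can be listed by taking common neighborhoods. The proof of Claim 3 constructs the three maps in polynomial time. It remains to compute $x^*$ as in Statement 2.1 and return the cheapest of its three images. ••

## 4. Lower bounds in radius two

Let $\mathcal A$ be a family of nonempty subsets of a finite set $U$, with repetitions allowed. The graph $\Gamma(U,\mathcal A)$ has nodes $\{o\}\cup U\cup\mathcal A$. The root $o$ is adjacent to all of $U$, and each member of $\mathcal A$ is adjacent to its elements. This graph is bipartite and has radius at most two.

A *triangle* of $\mathcal A$ consists of elements $u_1,u_2,u_3$ and sets $A_1,A_2,A_3$ such that $u_i\in A_j$ exactly when $i\ne j$.

**Statement 4.1.** *If $\mathcal A$ has no triangle, then $\Gamma(U,\mathcal A)$ is hereditary modular. If, in addition, different subsets in $\mathcal A$ share at most one element and only two-element sets are repeated, then $\Gamma(U,\mathcal A)\in\mathcal K$.*

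*Proof.* A chordless 6-circuit avoids $o$ and gives a triangle. A longer circuit contains two nodes of $U$ at distance four along the circuit, while their distance in the graph is two.

A subgraph $K_{3,3}^-$, induced or not, would give a member of $\mathcal A$ with at least three elements that shares two elements with another member. The additional conditions exclude this. •

### The lower bound in Theorem 1.3(i)

As in the hardness proofs for non-orientable graphs in [6], we make a node choose between the two ends of an edge. One kind of cell rewards disagreement between two such choices. A second kind rewards agreement among many of them.

Fix $0<\varepsilon<1/2$ and an integer $r\ge\varepsilon^{-2}$. Let $|U|=n$ be large and put $M=rn$. Draw $M$ pairs and $M$ tuples of length $r$, with all entries independent and uniform in $U$.

For $D\subseteq U$, write $q=|D|/n$, and let $q_R$ be the fraction of entries of a tuple $R$ that lie in $D$. Call a pair *unsplit* if both entries or neither entry lies in $D$. With probability tending to one, every $D$ satisfies
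$$\#\{\text{unsplit pairs}\}\ge\big(q^2+(1-q)^2-\varepsilon\big)M,\qquad \sum_R|q_R-q|\le2\varepsilon M.\tag{4.1}$$
Indeed, $\mathbb E|q_R-q|\le1/(2\sqrt r)\le\varepsilon$. By Hoeffding's inequality, each condition fails for a fixed $D$ with probability at most $e^{-2\varepsilon^2M}\le e^{-2n}$, and there are $2^n$ sets $D$.

Consider the following defects: a draw with a repeated entry, two draws sharing two elements, and three draws meeting pairwise in three distinct elements. Their expected number is bounded independently of $n$. For large $n$ we can therefore fix an outcome satisfying (4.1) in which deleting at most $n$ draws removes all defects.

Let $\mathcal A$ contain each remaining $r$-set once and each remaining pair $r$ times. By Statement 4.1, $\Gamma=\Gamma(U,\mathcal A)$ is in $\mathcal K$. Each remaining draw $A$ gives a cell $F_A$, consisting of $o$, the elements of $A$, and the copies of $A$.

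Put $\beta=(\sqrt{17}-3)/2$. The graph $G$ has inner nodes $y_u$ for $u\in U$ and $z_A$ for the remaining draws $A$. Its edges are as follows.

- For a pair $A$, join $z_A$ to both $y_u$, $u\in A$, with weight 1, and to each copy of $A$ with weight $2/r$.
- For an $r$-set $R$, join $z_R$ to each $y_u$, $u\in R$, with weight $2\beta/r$, and to the terminal $R$ with weight $\beta$.

Map $y_u$ to the node $ou$ of $\Gamma^*$, and $z_A$ to $F_A$. Half the distance in $\Gamma^*$ is then a solution of (1.2). It gives length $1/2$ to the edges $y_uz_A$ and length 1 to the other edges. Hence
$$\tau^*\le(3+2\beta)M.\tag{4.2}$$

Now consider any labeling $x$. Let $D$ be the set of $u\in U$ for which $x(y_u)$ is neither $u$ nor a member of $\mathcal A$ containing $u$. Put $\bar x_u=o$ for $u\in D$, and $\bar x_u=u$ otherwise.

Define $\rho_A:T\to F_A$ as follows. It fixes $F_A$, sends each other set meeting $A$ to their common element, and sends all remaining nodes to $o$. Adjacent nodes have equal or adjacent images, so $\rho_A$ does not increase distances.

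**Claim 4.** *For all but at most $n$ remaining draws $A$, we have $\rho_A(x(y_u))=\bar x_u$ for every $u\in A$.*

*Proof.* Fix $u$. The equality can fail for $A\ni u$ only in one of three cases:

- $x(y_u)$ is an element of $A-\{u\}$;
- $x(y_u)$ is a copy of $A$;
- $x(y_u)$ is a set that misses $u$ and meets $A$.

The label $x(y_u)$ determines which case is possible. Since there are no defects, that case occurs for at most one $A$. •

For a draw satisfying Claim 4, apply $\rho_A$ to the labels of $z_A$ and its neighbors. This does not increase the cost of the edges at $z_A$. In bounding that cost from below, we may thus assume that $z_A$ has a label in $F_A$ and that each $y_u$ has label $\bar x_u$.

Suppose $A$ is a pair. Giving $z_A$ the label $o$ or a copy of $A$ costs at least 4. An element of $A$ costs at least 3, and at least 4 if the pair is unsplit.

Suppose $A=R$ is an $r$-set. After division by $\beta$, the label $o$ costs $4-2q_R$ and the label $R$ costs $2+2q_R$. An element of $R$ costs at least $5-2q_R-4/r\ge4-2q_R$. So the cost is at least $\beta\,(3-2|q_R-\frac12|)$.

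At most $2n\le2\varepsilon^2M$ draws were deleted or excluded by Claim 4. Put $s=|q-\frac12|$. Summing and using (4.1), we get
$$\frac{\text{cost of }x}{M}\ge\frac72+2s^2+3\beta-2\beta s-O(\varepsilon)\ge\frac72+3\beta-\frac{\beta^2}2-O(\varepsilon),$$
with an absolute constant in $O(\varepsilon)$. Since $\beta^2+3\beta=2$,
$$\frac72+3\beta-\frac{\beta^2}2=(3+2\beta)\,\frac{3-\beta}2=(3+2\beta)\gamma_0.$$
Together with (4.2), this gives $\gamma(\Gamma)\ge\gamma_0-O(\varepsilon)$. •

### The lower bound in Theorem 1.4

We attach terminals to a sparse graph with short edges, following the idea of the lower bound in [2]. The terminal graph is built from balls, using a known property of balls in trees (cf. [11]).

Let $L\ge2$, and let $H$ be a cubic graph on $n$ nodes with girth greater than $6L+1$. Write $B(v,j)$ for its ball of radius $j$ about $v$. Each $B(v,3L)$ induces a tree. Let $U=V(H)$, and let $\mathcal A$ contain $L$ copies of each $B(v,L)$.

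This family has no triangle. Indeed, three pairwise intersecting members lie in one ball of radius $3L$, and they are balls of that tree. Given three nodes of a tree, let $u_1$ be one nearest to their median, and let $u_2,u_3$ be the others. From any node, the path to $u_2$ or the path to $u_3$ passes through the median. So every ball containing $u_2$ and $u_3$ also contains $u_1$. By Statement 4.1, $\Gamma=\Gamma(U,\mathcal A)$ is hereditary modular.

Take inner nodes $z_v$ for $v\in U$. Join $z_v$ to each copy of $B(v,L)$ with weight $1/L$. Join $z_u$ to $z_v$ with weight 2 for each edge $uv$ of $H$.

Give length 1 to the terminal edges and length $1/L$ to the others. These lengths are feasible. Copies of $B(u,L)$ and $B(v,L)$ are at distance at most 2 in $\Gamma$ when $u,v$ are within $2L$ in $H$, and at distance 4 otherwise. Hence $\tau^*\le(1+3/L)n$.

Consider a labeling $x$. Let $k$ be the number of edges $uv$ of $H$ with $x(z_u)\ne x(z_v)$. Let $X$ be the set of $v$ for which $x(z_v)$ is an element of $B(v,L)$. The terminal edges at $z_v$ cost 1 if $v\in X$, and at least $2-2/L$ otherwise. Thus
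$$\text{cost of }x\ge(2-2/L)n-|X|+2k.\tag{4.3}$$

Fix $w\in U$. Put $Y=\{v:x(z_v)=w\}$ and $Y_j=Y\cap B(w,j)$, and let $b$ be the number of edges of $H$ leaving $Y$. For $j<2L$, the set $Y_j$ induces a forest, so at least $|Y_j|$ edges leave it. Those that stay in $Y$ end at distinct nodes of $Y_{j+1}-Y_j$. Therefore
$$|Y_{j+1}|-b\ge2(|Y_j|-b),$$
and so $|Y_L|\le b+2^{-L}|Y|$.

Summing over $w$ gives $|X|\le2k+2^{-L}n$. By (4.3), $\tau\ge(2-2/L-2^{-L})n$. The resulting lower bound on $\tau/\tau^*$ tends to 2 as $L\to\infty$. •

## 5. Upper bounds for Theorems 1.3 and 1.4

Let $\Gamma\in\mathcal K$ be rooted as in Section 3. Every cell has a side of size two. So each cell either has one top (*type I*), or has two middles and at least two tops (*type II*).

Both roundings for Theorem 1.3 obey the following rules, for a suitable $\pi\ge\frac12$.

(5.1) A type I cell goes to its gate with probability $\pi$, and otherwise to its top. A type II cell goes to each middle with probability $1-\pi$, and otherwise to its gate.

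(5.2) An edge $ab$ with parent $P$ goes to $a$ if $\varphi(P)$ is $a$ or the gate of $P$. Otherwise it goes to $b$.

For both types, the image of such an edge has expected distances $1-\pi$, $\pi$, $\pi$ from $a$, $b$, $\varphi(P)$, respectively. To obtain factor $2\pi$, it remains to check (2.1) between an edge without a parent and its ends, and between an edge and its children.

*Proof of the upper bound in Theorem 1.3(i).* Choose $o$ so that all levels are at most two. Every cell then has gate $o$, so only edges at $o$ have children. An edge that is not at $o$ and has no parent goes to a uniformly random end.

Put $\pi=\gamma_0/2$ and $\delta=\frac32-\gamma_0$. Then $0<\delta<\frac12$, and the equation $2\gamma_0^2-9\gamma_0+8=0$ gives
$$\tfrac12+2\delta^2=3(\gamma_0-1).\tag{5.3}$$

Toss one coin for the whole graph. With probability $\pi$, set $q=\frac12+\delta$ and send all type I cells to $o$. Otherwise set $q=\frac12-\delta$ and send them to their tops.

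Given $q$, send each edge $ou$ independently to $o$ with probability $q$, and otherwise to $u$. Since $\frac12\le\mathbb E\,q\le\pi$, condition (2.1) holds between $ou$ and its ends. The expected distance from the image of $ou$ to that of a type I child is
$$\pi(\tfrac12-\delta)+(1-\pi)(\tfrac32-\delta)=\pi.$$

Now consider a type II cell with middles $u,v$. Say that $ou$ and $ov$ *agree* if both or neither of them go to $o$. By (5.3), this has probability $3(\gamma_0-1)$. Since $\mathbb E\,q\ge\frac12$, both go to $o$ with at least half of that probability. We may therefore choose the image of the cell as follows.

- If the two edges disagree, use the one of their images that is a middle.
- If both go to $o$, use $o$ with the conditional probability that makes the total probability of this choice $\gamma_0-1=2\pi-1$.
- In all remaining cases, use a uniformly random middle.

By symmetry, (5.1) holds. The distances from the image of the cell to the images of $ou$ and $ov$ sum to 1, 0 and 2 in these three cases. The expected sum is
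$$1+3(\gamma_0-1)-2(\gamma_0-1)=\gamma_0.$$
By symmetry, each of the two expectations is $\pi$. So the rounding has factor $\gamma_0$. ••

*Proof of Theorem 1.3(ii).* Choose one of three regimes uniformly at random.

1. Every cell goes to its gate.
2. Type I cells go to their gates. Type II cells go to independent uniformly random middles.
3. Type I cells go to their tops. Type II cells go to independent uniformly random middles.

Thus (5.1) holds with $\pi=2/3$. Edges with a parent follow (5.2). An edge without a parent goes to its lower end in regimes 1 and 2, and to its upper end in regime 3. Its expected distances to its ends are $1/3$ and $2/3$.

Let $C$ be a child of $e$. In the three regimes, the expected distances between $\varphi(e)$ and $\varphi(C)$ are:

- $0,1,1$ if $C$ has type II;
- $0,\frac12,\frac32$ if $C$ has type I and $e$ has a type II parent;
- $0,0,1$ in the remaining cases.

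Each average is at most $2/3$, so the rounding has factor $4/3$. ••

*Proof of the upper bound in Theorem 1.4.* This is a threshold rounding in the style of [2], and it works for every bipartite graph of radius at most two. Choose $o$ so that all levels are at most two. Take optimal feasible lengths $\ell$, and regard each edge $e$ of $G$ as a segment of length $\ell(e)$.

For a point $\xi$ of this space and $i=1,2$, let $f_i(\xi)$ be the minimum of 1 and the distance from $\xi$ to the terminals of level at least $i$. Two distinct terminals at distance less than 1 from $\xi$ are adjacent in $\Gamma$. In particular, there is at most one such terminal on each level.

Choose $\theta$ uniformly in $(0,1)$, and let $i$ be the number of the values $f_1(\xi),f_2(\xi)$ that are below $\theta$. If $i=0$, label $\xi$ by $o$. Otherwise label it by the terminal of level $i$ at distance less than 1 from $\xi$. Every terminal receives its own label.

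Along an edge $e$, each $f_i$ is piecewise linear and 1-Lipschitz. Its expected number of crossings of $\theta$ is therefore at most $\ell(e)$. For almost every $\theta$, the label changes only at these crossings. It moves by distance 1 when one function crosses, and by at most 2 when both do. So the expected distance between the labels of the ends of $e$ is at most $2\ell(e)$, and $\tau\le2\tau^*$. ••

## 6. Hardness and open problems

The *earthmover relaxation* of (1.1) assigns to each node a probability distribution on $T$, with each terminal concentrated on itself. The length of an edge is the transportation distance between the distributions at its ends.

We use the reduction of Manokaran, Naor, Raghavendra and Schwartz [9]. Suppose some instance with terminal metric $d$ has ratio greater than $\alpha$ between $\tau$ and the earthmover optimum. Then, assuming the Unique Games Conjecture, approximating (1.1) for $d$ within factor $\alpha$ is NP-hard.

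**Corollary 6.1.** *For graphs $\Gamma\in\mathcal K$ of radius at most two, (1.1) has a randomized polynomial algorithm with expected ratio at most $\gamma_0$. Assuming the Unique Games Conjecture, for every $\alpha<\gamma_0$ there is a fixed such $\Gamma$ for which approximation within $\alpha$ is NP-hard.*

*Proof.* The algorithm applies the first rounding of Section 5 to the labeling $x^*$ of Statement 2.1.

For hardness, assign to each edge of $\Gamma$ the uniform distribution on its ends. Assign to each cell the uniform distribution on a side of size two. Adjacent nodes of $\Gamma^*$ then have transportation distance $1/2$. So (4.2) also bounds the earthmover optimum of the instance constructed there, and the reduction applies. •

Two questions remain open here.

First, we have not determined the supremum of the gap over all of $\mathcal K$. Theorem 1.3 places it between $(9-\sqrt{17})/4$ and $4/3$. Can graphs of larger radius exceed the lower value?

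Second, is the gap bounded by an absolute constant for all hereditary modular graphs? By Theorem 1.4, such a constant would be at least 2. The argument of Section 3 does not extend directly, because Claim 1 fails when $K_{3,3}^-$ is allowed.
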